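# Convergence Analysis of Strongly Regular Variational Generalized Equations Using a Double Proximal Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized equations $0\in q(x)+Q(x)$ in $\mathbb R^n$, where $Q$ is the subdifferential of a weakly convex function and $q$ differs from a known matrix $M$ by a map with small Lipschitz constant. This covers, locally, variational inequalities with $C^1$ data over arbitrary closed convex sets. We prove that, in this class, strong regularity alone makes an explicit method converge semi-locally at a linear rate independent of the dimension. Each iteration takes two strongly convex proximal steps. No monotonicity, polyhedrality or semismoothness is assumed. For $C^1$ maps $q$, with $M$ the derivative at the solution, strong regularity is also necessary for linear convergence that is uniform over small right-hand sides. The proof rests on a transposition theorem: $M+Q$ is strongly regular at a point of the graph of $Q$ if and only if $M^*+Q$ is, with the same constants. We also give a globally and linearly convergent method, using two gradients per step, for the critical point of any function with bi-Lipschitz gradient on a Hilbert space.

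## Keywords

Non-smooth generalized equation, Strong regularity, Proximal point method, D-gap function, Semi-local convergence.

## 1. Introduction

Let $X$ be a real Hilbert space, $q:U\subseteq X\to X$ a single-valued map, and $Q=\partial g$ the subdifferential of a proper, lower semicontinuous, weakly convex function. We seek a point $x$ such that

$$0\in q(x)+Q(x).\tag{1}$$

This form includes Robinson's generalized equations over convex sets [1], complementarity problems and Karush–Kuhn–Tucker systems; see [2, 3]. It also includes non-smooth equations $\nabla\phi(x)=0$ with $\nabla\phi$ merely Lipschitz, whose solutions may be saddle points of any index.

Our starting point is the Gauss-type proximal point method of [4]. Given a point-based approximation $A(x,\cdot)$ of $q$, it runs as follows.

**Algorithm 1** (G-PPA)

Step-1: Choose $x_0$ and put $k=0$.

Step-2: Find a solution $d$ of $0\in A(x_k,x_k+d)+Q(x_k+d)$ whose norm is minimal up to a fixed factor.

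Step-3: Put $x_{k+1}=x_k+d$, increase $k$ by one and go to Step-2.

For this method, the exact proximal point method [5, 6] and the Josephy–Newton method [2], convergence is derived from regularity without monotonicity. However, each subproblem is again a non-monotone generalized equation, and the theory does not say how to solve it. The cheap subproblem

$$D(\xi,x)=\{d:\ 0\in q(x)+\xi d+Q(x+d)\}\tag{2}$$

is a strongly convex minimization when $\xi$ is large. Iterating it can diverge under the same regularity assumptions (Example 1).

Known methods with cheap steps require more:

- Generalized Newton methods use semismoothness [7, 8] and can fail without it [9].
- First-order methods for cohypomonotone problems require a small cohypomonotonicity constant relative to the Lipschitz constant [10].
- The analysis of descent on the squared residual in [11] uses a Lipschitz Jacobian.

For general Lipschitz functions, even a uniform lower bound on the slope does not allow efficient descent [12]. It is therefore natural to ask whether regularity alone permits (1) to be solved efficiently with the steps (2).

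We show that strong regularity does. Fix a bounded linear operator $M$, to be thought of as $q'(x_0)$. Fix also $L>0$ such that $\|M\|\le L$ and $g+\frac L2\|\cdot\|^2$ is convex.

**Algorithm 2** (double proximal point algorithm, D-PPA)

Step-1: Choose $x_0$ and a tolerance $\eta\ge0$, and put $k=0$.

Step-2: Let $d_k$ and $d_k'$ be the unique elements of $D(2L,x_k)$ and $D(4L,x_k)$. Compute $p_k,p_k'$ with $\|p_k-d_k\|\le\eta\|d_k\|$ and $\|p_k'-d_k'\|\le\eta\|d_k\|$.

Step-3: Put
$$x_{k+1}=x_k-\frac1{20L}\big(2Lp_k-4Lp_k'+M^*(p_k'-p_k)\big).$$

Step-4: Increase $k$ by one and go to Step-2.

For a variational inequality, Step-2 consists of two projections. Our results are the following.

(i) In $\mathbb R^n$, strong regularity of $M+Q$ is invariant under transposing $M$ (Theorem 1).

(ii) Let $q+Q$ be strongly regular with constant $\kappa$, and let $\eta$, the first step and the Lipschitz constant of $q-M$ be small. Then Algorithm 2 converges linearly with ratio $1-1/(54\chi^2)$, where $\chi=1+6\kappa L$. This holds in $\mathbb R^n$, and in any Hilbert space if $M=M^*$ (Theorem 2).

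(iii) In $\mathbb R^n$, with $M$ the strict derivative of $q$ at the solution, uniform linear convergence of the method characterizes strong regularity (Corollary 1).

(iv) For a bi-Lipschitz gradient on a Hilbert space, a variant with two gradient evaluations per step converges globally (Theorem 3).

For affine $q$ and $\eta=0$, Algorithm 2 is gradient descent on a D-gap function. This merit function is due to Peng [13] and to Yamashita, Taji and Fukushima [14]. Its stationary points and error bounds have been studied under positivity conditions on the Jacobian, and under P-matrix conditions for boxes; see [3, Ch. 10] and [15, 16]. We observe that its gradient is a difference of two values of the *transposed* mapping $M^*+Q$. Regularity of that mapping gives Polyak's gradient inequality [17], and Theorem 1 transfers the hypothesis to the original equation.

For normal cones to polyhedra, invariance under transposition follows from Robinson's determinant criterion [18]. We are not aware of an earlier proof for general convex sets, or of an earlier version of (ii). The symmetry used in Theorem 1 to preserve the constant goes back to Rockafellar [19]. Differences of gradients were used for smooth symmetric equations by Li and Fukushima [20].

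## 2. Notations and Preliminaries

The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$, and $r=\infty$ is allowed. The subdifferential is $Q=\partial(g+\frac L2\|\cdot\|^2)-LI$, and its graph is closed. We write

$$\Gamma(x,w;r)=\operatorname{gph}Q\cap\big(\mathbb B_r(x)\times\mathbb B_{2Lr}(w)\big).$$

**Definition 1: Strong regularity.** A mapping $T$ is strongly regular at $(\bar x,\bar y)\in\operatorname{gph}T$ with constant $\kappa$ if, for some neighborhood $B$ of $\bar x$, the map $y\mapsto T^{-1}(y)\cap B$ is single-valued and $\kappa$-Lipschitz near $\bar y$.

**Definition 2: $\kappa$-injectivity.** Let $p$ be single-valued. The mapping $p+Q$ is $\kappa$-injective on $\Gamma\subseteq\operatorname{gph}Q$ if
$$\|u-u'\|\le\kappa\,\|p(u)+w-p(u')-w'\|\qquad\text{for all }(u,w),(u',w')\in\Gamma .$$

If $p$ is continuous, strong regularity of $p+Q$ at $(\bar x,\bar y)$ with constant $\kappa$ implies $\kappa$-injectivity near $(\bar x,\bar y-p(\bar x))$.

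Dividing $q$, $g$ and $M$ by $L$ leaves Algorithm 2 unchanged and replaces $\kappa$ by $\kappa L$. **In this section and in all proofs we therefore take $L=1$.** Then

$$g(u')\ge g(u)+\langle w,u'-u\rangle-\tfrac12\|u'-u\|^2\qquad(w\in Q(u)).\tag{3}$$

For $\xi>1$, let $c_\xi$ be the convex conjugate of the strongly convex function $g+\frac\xi2\|\cdot\|^2$. It is differentiable, and its gradient $J_\xi=(\xi I+Q)^{-1}$ is Lipschitz with constant $1/(\xi-1)$; see [21]. Put

$$m_\xi(x,v)=\min_u\Big\{g(u)+\langle v,u-x\rangle+\frac\xi2\|u-x\|^2\Big\}=\frac\xi2\|x\|^2-\langle v,x\rangle-c_\xi(\xi x-v),\tag{4}$$

and let $V=m_4-m_2$. To a pair $(x,v)$ we attach

$$u=J_2(2x-v),\qquad d=u-x,\qquad w=-2d-v\in Q(u),$$
$$u'=J_4(4x-v),\qquad d'=u'-x,\qquad w'=-4d'-v\in Q(u'),$$

and the vector

$$G=2d-4d'+M^*(d'-d)=(M^*u'+w')-(M^*u+w).\tag{5}$$

For $(x,v)=(x_k,q(x_k))$, the vectors $d,d'$ are those of Algorithm 2.

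**Lemma 1:** The function $V$ is non-negative. With $W=\sqrt V$, the following hold.

(a) $\|d'\|\le W\le\|d\|\le3W$.

(b) $W(x,\cdot)$ is $1$-Lipschitz.

(c) For fixed $t$, the function $x\mapsto V(x,Mx+t)$ has gradient $G$, and this gradient is $20$-Lipschitz.

(d) If $\|u-u'\|\le\kappa\|G\|$, then $2\|d\|\le(1+5\kappa)\|G\|$.

**Proof:** Testing each minimum in (4) at the minimizer of the other gives $\|d'\|^2\le V\le\|d\|^2$. Put $e=d-d'=u-u'$. By (3), $\langle w-w',e\rangle\ge-\|e\|^2$. Since $w-w'=2d'-2e$, this reads $\|e\|^2\le2\langle d',e\rangle$. Hence $\|e\|\le2\|d'\|$ and $\|d\|\le3\|d'\|$, which proves (a).

By (4), $\nabla_xV=w'-w$ and $\nabla_vV=-e$. Thus $\|\nabla_vV\|\le2\sqrt V$, so $\sqrt{V+\alpha}$ is $1$-Lipschitz in $v$ for each $\alpha>0$. Letting $\alpha\to0$ proves (b).

The chain rule and (5) give the gradient in (c). For $v=Mx+t$, the points $u$ and $u'$ are Lipschitz in $x$ with constants $3$ and $5/3$. Since
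$$G=2x+(2I-M^*)u-(4I-M^*)u',$$
the Lipschitz constant of $G$ is at most $2+9+25/3<20$.

Finally, $2d=(4I-M^*)e-G$, which proves (d). ∎

The next lemma says that a solver which depends continuously on its input forces uniqueness. Write
$$S=(q+Q)^{-1},\qquad d(x,y)=J_2(2x-q(x)+y)-x.$$

**Lemma 2:** Let $X=\mathbb R^n$, let $q$ be Lipschitz on $U$, let $B\subseteq U$ be a closed ball, and let $Y$ be an open ball. Suppose that $\Pi:B\times Y\to U$ is continuous and
$$\Pi(x,y)\in S(y),\qquad\|\Pi(x,y)-x\|\le C\|d(x,y)\|.$$
Then $\Pi(x,y)=s(y)$ does not depend on $x$, and

$$\|s(y)-x\|\le C\|y-y'\|\qquad\text{for }y,y'\in Y,\ x\in S(y')\cap B.\tag{6}$$

In particular, $q+Q$ is strongly regular at every point of its graph in $\operatorname{int}B\times Y$.

**Proof:** Extend $q$ to a Lipschitz map on $\mathbb R^n$, and put $\Phi(z)=q(J_2z)+z-2J_2z$. If $x\in S(y)$, then $z=2x+y-q(x)$ satisfies $J_2z=x$ and $\Phi(z)=y$.

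The map $\Phi:\mathbb R^n\to\mathbb R^n$ is Lipschitz. By the area formula [22], the integral over $y$ of $\#(\Phi^{-1}(y)\cap\mathbb B_j(0))$ is finite for every $j$. Hence $S(y)$ is countable for almost every $y$. For such $y\in Y$, the set $\Pi(B,y)$ is countable and connected, so it is one point. By continuity, $\Pi(\cdot,y)$ is constant for every $y\in Y$.

If $x\in S(y')$, then $d(x,y')=0$, so $\|d(x,y)\|\le\|y-y'\|$. This gives (6).

Now let $\bar y\in Y$ and $\bar x\in S(\bar y)\cap\operatorname{int}B$. By (6), $s(y)\in B$ for $y$ near $\bar y$. Taking $y'=y$ in (6) shows that $S(y)\cap B=\{s(y)\}$ there. Taking $x=s(y')$ shows that $s$ is Lipschitz there. ∎

## 3. Convergence Analysis of the D-PPA

We first prove convergence under a hypothesis on the transposed mapping. This step is valid in every Hilbert space.

**Lemma 3:** Let $\chi\ge1+5\kappa L$, $\eta\le1/(8\chi)$ and $r\ge8\chi\|d_0\|$. Suppose that

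(a) $M^*+Q$ is $\kappa$-injective on $\Gamma(x_0,-q(x_0);r)$;

(b) $q-M$ is Lipschitz on $\mathbb B_r(x_0)$ with constant $L/(8\chi)$.

Then every sequence generated by Algorithm 2 stays in $\mathbb B_r(x_0)$ and converges to a solution $x^*$ of (1), with

$$\|x_k-x^*\|\le8\chi\Big(1-\frac1{54\chi^2}\Big)^k\|d_0\|.\tag{7}$$

**Proof:** An index $k$ denotes a quantity attached to $(x_k,q(x_k))$. We show by induction that

$$\|x_k-x_0\|\le8\chi(W_0-W_k).\tag{8}$$

This is trivial for $k=0$. Assume it for $k$, and note that $8\chi W_0\le r$. By Lemma 1(a), both $u_k$ and $u_k'$ lie within
$$8\chi(W_0-W_k)+3W_k\le r$$
of $x_0$. Since $q$ is $\frac98$-Lipschitz on $\mathbb B_r(x_0)$, both $w_k$ and $w_k'$ lie within
$$9\chi(W_0-W_k)+6W_k\le2r$$
of $-q(x_0)$. So (a) and (5) give $\|u_k-u_k'\|\le\kappa\|G_k\|$, and Lemma 1(d) yields

$$\|G_k\|\ge\frac{2\|d_k\|}\chi\ge\frac{2W_k}\chi.\tag{9}$$

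If $W_k=0$, then $d_k=d_k'=0$, so $x_k$ solves (1) and the sequence is constant from then on. Assume $W_k>0$, and write $x_{k+1}=x_k-\widetilde G_k/20$. By Step-2 and (9),
$$\|\widetilde G_k-G_k\|\le8\eta\|d_k\|\le\tfrac12\|G_k\|,$$
and therefore

$$\|x_{k+1}-x_k\|\le\tfrac3{40}\|G_k\|.\tag{10}$$

Put $\hat v=q(x_k)+M(x_{k+1}-x_k)$. Lemma 1(c), with $t=q(x_k)-Mx_k$, gives

$$\begin{aligned}V(x_{k+1},\hat v)&\le V_k-\tfrac1{20}\langle G_k,\widetilde G_k\rangle+\tfrac1{40}\|\widetilde G_k\|^2\\&=V_k-\tfrac1{40}\big(\|G_k\|^2-\|\widetilde G_k-G_k\|^2\big)\le V_k-\tfrac3{160}\|G_k\|^2 .\end{aligned}$$

Taking square roots and using (9), we obtain

$$0\le W(x_{k+1},\hat v)\le W_k-\frac{3\|G_k\|^2}{320W_k}\le W_k-\frac{3\|G_k\|}{160\chi}.\tag{11}$$

By (10) and (11), $\|x_{k+1}-x_k\|\le4\chi W_k$. With (8), this shows that $x_{k+1}\in\mathbb B_r(x_0)$. Hence (b) and (10) give
$$\|q(x_{k+1})-\hat v\|\le\frac{3\|G_k\|}{320\chi}.$$
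By Lemma 1(b) and (9)–(11),

$$W_k-W_{k+1}\ge\frac{3\|G_k\|}{320\chi}\ge\max\Big\{\frac{\|x_{k+1}-x_k\|}{8\chi},\ \frac{W_k}{54\chi^2}\Big\}.\tag{12}$$

The first bound in (12) completes the induction. It also shows that $x_k$ converges to a point $x^*$ with $\|x_k-x^*\|\le8\chi W_k$. The second bound then gives (7).

Since $d_k\to0$, we have $(u_k,w_k)\to(x^*,-q(x^*))$. The graph of $Q$ is closed, so $x^*$ solves (1). ∎

We now use the algorithm itself to prove the transposition theorem.

**Theorem 1:** Let $X=\mathbb R^n$ and $\chi=1+5\kappa L$.

(a) If $M^*+Q$ is $\kappa$-injective on a neighborhood of $(\bar u,\bar w)$ in $\operatorname{gph}Q$, then $M+Q$ is strongly regular at $(\bar u,M\bar u+\bar w)$ with constant $\kappa$.

(b) If $M^*+Q$ is $\kappa$-injective on $\Gamma(x_0,w_0;125\chi r)$, then $M+Q$ is $\kappa$-injective on $\Gamma(x_0,w_0;r)$.

The same holds with $M$ and $M^*$ exchanged. In particular, $M+Q$ is strongly regular at $(\bar u,M\bar u+\bar w)$ with constant $\kappa$ if and only if $M^*+Q$ is so at $(\bar u,M^*\bar u+\bar w)$.

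**Proof:** Let $S$ and $d(x,y)$ refer to $q=M$. Then $d(x,y)$ is $4$-Lipschitz in $x$, is $1$-Lipschitz in $y$, and vanishes when $x\in S(y)$.

Run Algorithm 2 with $\eta=0$ on the equation $0\in Mu-y+Q(u)$, starting from $x$. Each iterate is a continuous function of $(x,y)$. Let $\Pi(x,y)$ denote the limit when it exists.

*Proof of (a).* Put $\bar y=M\bar u+\bar w$. For all $(x,y)$ near $(\bar u,\bar y)$, Lemma 3 applies with one fixed small radius. By (7), the convergence is uniform. Thus $\Pi$ is continuous and $\|\Pi(x,y)-x\|\le8\chi\|d(x,y)\|$. By Lemma 2, $M+Q$ is strongly regular at $(\bar u,\bar y)$.

It remains to identify the constant. Let $s$ be the Lipschitz localization of $S$ on a small open ball around $\bar y$, and put $w(y)=y-Ms(y)\in Q(s(y))$. Applying (3) in both directions gives
$$g(s(y'))-g(s(y))=\langle w(y),s(y')-s(y)\rangle+O(\|y'-y\|^2).$$
So $g\circ s$ is Lipschitz, and $\partial_i(g\circ s)=\langle w,\partial_is\rangle$ almost everywhere. In the sense of distributions,
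$$0=\partial_j\langle w,\partial_is\rangle-\partial_i\langle w,\partial_js\rangle=\langle\partial_jw,\partial_is\rangle-\langle\partial_iw,\partial_js\rangle .$$
The second equality is clear for smooth $s$, and follows for Lipschitz $s$ by mollification.

Hence, for almost every $y$, the derivative $E=s'(y)$ exists and $E^*(I-ME)$ is symmetric. Put $N=I+(M^*-M)E$. The symmetry says precisely that

$$E^*N=E.\tag{13}$$

Since $N$ is the derivative of $M^*s+w$, the hypothesis gives $\|Eh\|\le\kappa\|Nh\|$ for all $h$. If $Nh=0$, then $Eh=0$, and so $h=Nh=0$. Thus $N$ is invertible, and (13) gives
$$\|E\|=\|E^*\|=\|EN^{-1}\|\le\kappa .$$
Therefore $s$ is $\kappa$-Lipschitz on the ball.

*Proof of (b).* We may assume $0<r<\infty$. Take $(u_i,w_i)\in\Gamma(x_0,w_0;r)$ and put $y_i=Mu_i+w_i$ for $i=1,2$. Both $y_i$ lie within $3r$ of $y_0=Mx_0+w_0$. Let $B=\mathbb B_r(x_0)$, and let $Y$ be the open ball of radius $4r$ around $y_0$.

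For $(x,y)\in B\times Y$ we have
$$\|d(x,y)\|\le4\|x-u_1\|+\|y-y_1\|\le15r,\qquad\|y-Mx-w_0\|\le5r.$$
The second bound implies

$$\Gamma(x,y-Mx;120\chi r)\subseteq\Gamma(x_0,w_0;123\chi r).\tag{14}$$

So Lemma 3 applies, with radius $120\chi r$, throughout $B\times Y$. As before, $\Pi$ is continuous. Lemma 2 gives a continuous map $s$ on $Y$ with $s(y)\in S(y)$ and $s(y_i)=u_i$.

Each pair $(s(y),y-Ms(y))$ belongs to the left side of (14). It therefore has a neighborhood in $\operatorname{gph}Q$ on which $M^*+Q$ is $\kappa$-injective. By (a), $S$ has a single-valued $\kappa$-Lipschitz localization at $(y,s(y))$. Since $s$ is continuous, it agrees with this localization near $y$. Thus $s$ is locally $\kappa$-Lipschitz on the convex set $Y$, and $\|u_1-u_2\|\le\kappa\|y_1-y_2\|$.

The final assertions follow because $M^{**}=M$ and $\|M^*\|=\|M\|$. ∎

We can now state the semi-local convergence theorem. Its hypotheses concern only the original equation, and the existence of a solution is not assumed.

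**Theorem 2:** Suppose that $X=\mathbb R^n$, or that $X$ is a Hilbert space and $M=M^*$. Let $\chi=1+6\kappa L$, $\eta\le1/(8\chi)$ and $0<R\le\infty$. Assume that

(a) $q+Q$ is $\kappa$-injective on $\Gamma(x_0,-q(x_0);R)$;

(b) $q-M$ is Lipschitz on $\mathbb B_R(x_0)$ with constant $L/(8\chi)$;

(c) $1000\chi^2\|d_0\|\le R$.

Then (1) has exactly one solution $x^*$ in $\mathbb B_R(x_0)$. Every sequence generated by Algorithm 2 from $x_0$ converges to $x^*$ and satisfies (7).

**Proof:** The product of $\kappa$ and the constant in (b) is at most $1/48$. By (a) and the triangle inequality, $M+Q$ is $\frac65\kappa$-injective on $\Gamma(x_0,-q(x_0);R)$. Note that $\chi=1+5\cdot\frac65\kappa$.

Put $r=R/(125\chi)$, so that $r\ge8\chi\|d_0\|$ by (c). Then $M^*+Q$ is $\frac65\kappa$-injective on $\Gamma(x_0,-q(x_0);r)$. This follows from Theorem 1(b) if $X=\mathbb R^n$, and is immediate if $M=M^*$. Lemma 3 now gives existence and (7).

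If $x\in\mathbb B_R(x_0)$ is any solution, then $(x,-q(x))\in\Gamma(x_0,-q(x_0);R)$ by (b). Hence $x=x^*$ by (a). ∎

Strong regularity is also necessary for this kind of convergence.

**Corollary 1:** Let $X=\mathbb R^n$, let $\bar x$ solve (1), and let $q$ be strictly differentiable at $\bar x$ with $M=q'(\bar x)$. The following are equivalent.

(a) $q+Q$ is strongly regular at $(\bar x,0)$.

(b) $M^*+Q$ is strongly regular at $(\bar x,M^*\bar x-q(\bar x))$.

(c) There are $\delta,C>0$ and $\theta\in(0,1)$ with the following property. For all $x_0\in\mathbb B_\delta(\bar x)$ and $\|y\|<\delta$, Algorithm 2 with $\eta=0$, applied to $q-y$, converges to a solution $x^*$ of $y\in q(x)+Q(x)$, and $\|x_k-x^*\|\le C\theta^k\|d_0\|$ for all $k\ge0$.

**Proof:** The Lipschitz constant of $q-M$ on $\mathbb B_r(\bar x)$ tends to zero with $r$. So (a) makes $M+Q$ $\kappa$-injective near $(\bar x,-q(\bar x))$ for some $\kappa$, and Theorem 1 gives (b).

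Next, $d_0=d(x_0,y)\to0$ as $(x_0,y)\to(\bar x,0)$. So (b) implies (c) by Lemma 3.

Assume (c). Then $\|x_k-x_0\|\le2C\|d_0\|$. After decreasing $\delta$, all iterates therefore stay in a closed ball on which $q$ is Lipschitz. They are continuous in $(x_0,y)$ and converge uniformly. Lemma 2 applies to their limit and gives (a). ∎

The next corollary allows a non-smooth single-valued term and counts all evaluations.

**Corollary 2:** On $\mathbb R^n$, let
$$T(x)=Mx+b+\nabla\phi(x)+\partial g_0(x),$$
where $\|M\|\le L$, $\nabla\phi$ is $L$-Lipschitz, and $g_0$ is proper, lower semicontinuous and convex. Suppose that $T^{-1}$ is single-valued and $\kappa$-Lipschitz, and put $\chi=1+6\kappa L$. For any $x_0$ and $\varepsilon\in(0,1)$, a point within $\varepsilon\|d_0\|$ of $T^{-1}(0)$ can be found with
$$O\big(\chi^2\log(8\chi)\log(8\chi/\varepsilon)\big)$$
evaluations of $M$, $M^*$, $\nabla\phi$ and proximal maps of $g_0$. The implied constant is absolute. If $\phi=0$, the factor $\log(8\chi)$ can be dropped.

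**Proof:** Apply Theorem 2 with $q(x)=Mx+b$, $g=\phi+g_0$ and $R=\infty$. For $\xi\in\{2,4\}$, the point $x_k+D(\xi,x_k)$ is the fixed point of
$$u\mapsto(\xi I+\partial g_0)^{-1}\big(\xi x_k-q(x_k)-\nabla\phi(u)\big).$$
This map is a $\frac12$-contraction. At $u=x_k$ the error is at most $\|d_k\|$, by Lemma 1(a). Hence $\lceil\log_2(8\chi)\rceil$ applications carry out Step-2 with $\eta=1/(8\chi)$. If $\phi=0$, one application is exact. ∎

For unconstrained critical points, no inner iteration is needed.

**Theorem 3:** Let $f$ be differentiable on a Hilbert space $X\ne\{0\}$, with
$$\kappa^{-1}\|x-x'\|\le\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|\qquad\text{for all }x,x'.$$
Take any $x_0$, put $h_0=0$, and define
$$x_{k+1}=x_k-\frac{\nabla f(x_k+h_k)-\nabla f(x_k)}{4L},\qquad h_{k+1}=\frac{\nabla f(x_k+h_k)}{3L}.$$
Then $x_k$ converges to the unique critical point of $f$, and
$$\|\nabla f(x_k)\|^2\le12\Big(1-\frac1{16\kappa^2L^2}\Big)^k\|\nabla f(x_0)\|^2 .$$

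**Proof:** Again $L=1$, so $\kappa\ge1$. Put
$$F(x)=\max_h\big\{f(x+h)-f(x)-\tfrac32\|h\|^2\big\}.$$
The maximizer $h(x)$ is the unique solution of $3h=\nabla f(x+h)$. Hence $h(\cdot)$ is $\frac12$-Lipschitz, and
$$2\|h(x)\|\le\|\nabla f(x)\|\le4\|h(x)\|.$$
Expanding $f$ at $x+h(x)$ gives $\|h(x)\|^2\le F(x)\le2\|h(x)\|^2$. By (4), applied to $g=-f$,
$$\nabla F(x)=3h(x)-\nabla f(x)=\nabla f(x+h(x))-\nabla f(x).$$
Thus $\nabla F$ is $\frac52$-Lipschitz, and $\|\nabla F\|^2\ge F/(2\kappa^2)$.

Put $G_k=\nabla f(x_k+h_k)-\nabla f(x_k)$ and $\delta_k=\|h_k-h(x_k)\|$. Then $\|G_k-\nabla F(x_k)\|\le\delta_k$, so
$$\begin{aligned}F(x_{k+1})&\le F(x_k)-\tfrac14\langle\nabla F(x_k),G_k\rangle+\tfrac5{64}\|G_k\|^2\\&\le F(x_k)-\tfrac18\|\nabla F(x_k)\|^2-\tfrac3{64}\|G_k\|^2+\tfrac18\delta_k^2 .\end{aligned}$$
Also $\delta_{k+1}\le\frac13\delta_k+\frac18\|G_k\|$, which gives
$$\delta_{k+1}^2\le\tfrac29\delta_k^2+\tfrac1{32}\|G_k\|^2.$$
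Adding these estimates, we find that $\mathcal E_k=F(x_k)+\delta_k^2$ satisfies
$$\mathcal E_{k+1}\le\Big(1-\frac1{16\kappa^2}\Big)F(x_k)+\frac{25}{72}\delta_k^2\le\Big(1-\frac1{16\kappa^2}\Big)\mathcal E_k .$$
The stated bound follows from $\mathcal E_0\le\frac34\|\nabla f(x_0)\|^2$ and $\|\nabla f(x_k)\|^2\le16\mathcal E_k$. The lower Lipschitz bound on $\nabla f$ shows that $(x_k)$ is a Cauchy sequence and that its limit is the only critical point. ∎

## 4. Numerical Test

**Example 1:** On $\mathbb R^2$, let $q(a,b)=(-a,b)$, and let $Q$ be the normal cone mapping of $\mathbb R\times\mathbb R_+$. Take $M=q$, $L=1$, $\eta=0$ and $x_0=(1,-1)$.

**Solution:** The inverse of $q+Q$ is $(y_1,y_2)\mapsto(-y_1,\max\{y_2,0\})$, so $\kappa=1$ and $x^*=0$. For every $\xi>0$, the one-step iteration $x\mapsto x+D(\xi,x)$ multiplies $a$ by $1+1/\xi$ and diverges.

At a point with $b<0$, Algorithm 2 has $d=(a/2,-b)$ and $d'=(a/4,-b)$. Hence $G=(a/4,2b)$ and
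$$x_k=\big((79/80)^k,\,-(9/10)^k\big).$$

**Table 1:** Iterates in Example 1, from the closed formulas

| $k$ | D-PPA: $a_k$ | D-PPA: $b_k$ | One-step iteration, $\xi=2$: $a_k$ |
|---|---|---|---|
| 0 | $1$ | $-1$ | $1$ |
| 10 | $0.882$ | $-0.349$ | $57.7$ |
| 100 | $0.284$ | $-2.66\times10^{-5}$ | $4.07\times10^{17}$ |
| 500 | $1.86\times10^{-3}$ | $-1.32\times10^{-23}$ | $1.11\times10^{88}$ |

**Example 2:** On $\mathbb R^2=\mathbb C$, let $f=\frac12\operatorname{Re}P$, where $P(z)=z^2|z|^{i/10}$ and $P(0)=0$. Theorem 3 applies, although $\nabla f$ is not semismooth at the solution and its Clarke Jacobian there contains the zero matrix.

**Solution:** Differentiation gives
$$\overline{\nabla f(z)}=z|z|^{i/10}-\frac{\operatorname{Im}P(z)}{20z}.$$
The first term and its inverse are $1.1$-Lipschitz, and the second term is $0.155$-Lipschitz. So we may take $L=1.3$ and $\kappa=4/3$.

For $t=e^{-10\pi}$ we have $\nabla f(tz)=-t\nabla f(z)$. Hence $\nabla f$ is not directionally differentiable at $0$. Moreover, the Hessians at the points $t^jz$ alternate in sign, which puts the zero matrix in the Clarke Jacobian at $0$.

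## 5. Concluding Remarks

For generalized equations in $\mathbb R^n$ with a $C^1$ single-valued part and the subdifferential of a weakly convex function, strong regularity is equivalent to uniform local linear convergence of one explicit proximal method. The rate depends only on $\kappa L$.

The results have the following limits.

- **Strong regularity cannot be weakened to metric regularity in Corollary 1.** Take $q=0$ and $g=r^2\cos3\vartheta$ in polar coordinates. Off the origin the Hessian is bounded, with determinant at most $-9$, and $\nabla g$ covers the punctured plane twice. So $\nabla g$ is metrically regular at $0$ but not strongly regular, and condition (c) fails.
- **Theorem 1 fails for general maximal monotone $Q$.** If $Q$ and $M$ both equal the rotation of the plane by a right angle, then $M+Q$ is invertible while $M^*+Q=0$.
- **Theorem 1 is proved only in finite dimensions.** We do not know whether it holds in Hilbert space.
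- **We do not claim that the quadratic dependence on $\kappa L$ is optimal.** Linear equations already require linear dependence in high dimension [23], and the exact exponent remains open.
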